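\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\LN}{{\cal L}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ym}{y_{\max}}
\newcommand{\pM}{\phi_{\max}}
\newcommand{\pmn}{\phi_{\min}}

\title{Microscopic linear statistics of the 2D Coulomb gas:\\ a short proof from Gauss's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ charges in the plane at inverse temperature $\beta=2$, in a rotationally invariant $C^2$ potential whose droplet is a disk with strictly positive density. Le Doussal and Schehr derived, by a formal saddle point expansion, the leading $\sqrt N$ term of all the cumulants of $\LN=\sum_i\phi((|z_i|-\hat r)\sqrt N/\xi)$. We give a short proof of their formula, in the bulk and at the edge, for bounded measurable $\phi$ satisfying an integrability condition. For the cumulants of order $q\ge2$ it suffices that the limiting variance be finite. The radii of the particles can be treated as independent, and Gauss's law gives the force on each of them exactly. This identity yields both a Gaussian limit and a Gaussian bound valid for all radii at once, so the formula follows by dominated convergence. For smooth $\phi$ with integrable derivatives, the matching with macroscopic statistics reduces to Cayley's formula for trees. For $\phi$ decaying like $|u|^{-1-\eta}$ with $\eta>0$, we also prove the two large deviation regimes, $\LN=O(\sqrt N)$ and $\LN=O(N)$, and their cubic matching.
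\end{abstract}

\section{Introduction}

At inverse temperature $\beta=2$, the two-dimensional Coulomb gas describes the eigenvalues of random normal matrices \cite{Forrester} and, for a harmonic potential, free fermions in a rotating trap \cite{LMS}. When the number $N$ of particles is large they fill a compact region, the droplet. Their fluctuations are usually measured through linear statistics $\LN=\sum_i f(z_i)$.

The size of these fluctuations depends on the regularity of $f$. For smooth $f$ the variance stays bounded \cite{RV,AHM}. The cumulant of order $q\ge3$ is then of order $N^{2-q}$ and is determined by the boundary of the droplet, see \cite{BLMS} for the radial case and \cite{BLS} for $q=3,4$ without symmetry. For the number of particles in a disk the even cumulants grow like $\sqrt N$ \cite{LMS}. Le Doussal and Schehr \cite{LS} connected the two situations by letting a radial $f$ vary on the interparticle scale $1/\sqrt N$. Their main result is a formula for all the cumulants in this regime. They also matched it with the smooth case and computed the large deviations of $\LN$.

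The derivation in \cite{LS} is formal. It replaces a sum of $N$ one-particle terms by an integral, expands each term near the reference circle, and discards the remainders. The rigorous results that we know at this scale concern step functions, that is, counting statistics \cite{FL,Charlier,ABE,ABES,Noda}. Several of them also give lower order terms, which we do not consider. The standard rigorous treatment of such sums cuts the range of summation into pieces and uses a uniform asymptotic expansion on each, see for instance \cite{Charlier,BKS}.

The aim of this paper is to prove the formula of \cite{LS} without such expansions. Like the works just cited, we start from the factorization over radii due to Kostlan \cite{Kostlan}. We then write the force on each radius exactly, as that of a spring whose stiffness is essentially the mean charge density of an annulus. This stiffness is bounded below throughout the droplet and converges near the reference circle. These two facts give the domination and the pointwise limit in a single integral, which covers the bulk and the edge, and smooth and discontinuous test functions.

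\section{Model, observables and main results}

\subsection{Model}

The positions $z_1,\dots,z_N\in\mathbb C$ have the joint density
\begin{equation}\label{pdf}
P(z_1,\dots,z_N)\propto\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^N e^{-2NU(|z_i|)} ,
\end{equation}
and $\langle\cdots\rangle$ denotes the corresponding average. We assume that $U(|z|)$ is $C^2$ on the plane and that $U(r)/\log r\to\infty$ as $r\to\infty$. The equilibrium density, and the charge that it places inside the radius $r$, are
\[
\rho=\frac{\Delta U}{2\pi},\qquad \lambda(r)=rU'(r)=\int_0^r2\pi t\,\rho(t)\,dt .
\]
As in \cite{LS}, the droplet is a disk of radius $R$ on which the density is strictly positive. Explicitly,
\begin{equation}\label{drop}
\lambda(R)=1,\qquad \rho>0\ \text{ on }[0,R],\qquad U(r)-\log r\ge U(R)-\log R\ \text{ for }r\ge R .
\end{equation}
The last inequality is the equilibrium condition outside the droplet \cite{ST}. We fix $R'>R$ and constants $\rho_\pm$ such that $0<\rho_-\le\rho\le\rho_+$ on $[0,R']$.

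\subsection{Linear statistics}

Fix $0<\hat r\le R$, $\xi>0$ and a real Borel function $\phi$ with $|\phi|\le B$. We study
\[
\LN=\sum_{i=1}^N\phi(u(|z_i|)),\qquad u(r)=\frac{(r-\hat r)\sqrt N}{\xi},
\]
and write $r(y)=\hat r+\xi y/\sqrt N$ for the inverse of $u(r)$. We set
\[
\sigma=\frac1{\xi\sqrt{4\pi\rho(\hat r)}},\qquad \gamma=\sqrt{\pi\hat r^2\rho(\hat r)},\qquad
\ym=\begin{cases}+\infty,&\hat r<R\quad\text{(bulk)},\\ 0,&\hat r=R\quad\text{(edge)},\end{cases}
\]
so that $\gamma/\sigma=2\pi\xi\hat r\rho(\hat r)=\hat r/(2\xi\sigma^2)$. An overbar denotes the average over a centered Gaussian variable $v$ of variance $\sigma^2$, and $\kappa_q$ denotes the $q$-th cumulant. Our integrability condition is
\begin{equation}
\int_{-\infty}^{\ym}dy\;\overline{|\phi(y+v)-b(y)|^q}<\infty,\qquad
b(y)=\begin{cases}0,&q=1,\\ \overline{\phi(y+v)},&q\ge2.\end{cases}\tag{C$_q$}
\end{equation}
Condition (C$_1$) says that $\phi$ is integrable on $(-\infty,\ym)$. Condition (C$_2$) says that the limiting variance is finite, and it allows step functions. Since $\phi$ is bounded, each (C$_q$) implies the following ones.

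\subsection{Main results}

The first theorem is the main result of \cite{LS}, Eqs.~(16) and (56) there.

\begin{theorem}\label{main}
Under the above assumptions on $U$ and $\phi$, let $q\ge1$ and suppose that {\rm(C$_q$)} holds. Then
\begin{equation}\label{cum}
\lim_{N\to\infty}\frac{\kappa_q(\LN)}{\sqrt N}=\frac\gamma\sigma\int_{-\infty}^{\ym}dy\;\kappa_q\big(\phi(y+v)\big).
\end{equation}
Under {\rm(C$_1$)}, for every real $\mu$,
\begin{equation}\label{cgf}
\lim_{N\to\infty}\frac{\log\langle e^{-\mu\LN}\rangle}{\sqrt N}=\tilde\chi(\mu):=\frac\gamma\sigma\int_{-\infty}^{\ym}dy\,\log\overline{e^{-\mu\phi(y+v)}} .
\end{equation}
Under {\rm(C$_2$)}, Eq.~\eqref{cgf} holds once the means are subtracted from $\LN$ and from $\phi(y+v)$.
\end{theorem}

\begin{remark}
In \cite{LS} the formula is stated for bounded $\phi$ under the proviso that the integral converges, and the convergence of the variance integral is given as the criterion for admitting non-smooth $\phi$. Condition (C$_q$) is how we make this precise. It covers every bounded $\phi$ with a finite variance integral, for all $q\ge2$. It does not cover integrals that converge only through cancellations inside $\kappa_q$.
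\end{remark}

We next turn to the limit $\sigma\to0$. For a smooth radial $f$ and $q\ge2$, the macroscopic formula of \cite{BLMS} can be written as
\begin{equation}\label{macro}
\kappa_q^{\rm macro}[f]=N^{2-q}(-\partial_s)^{q-2}\,\frac12\int_0^{R_s}rf'(r)^2dr\,\Big|_{s=0},
\qquad \lambda(R_s)+\frac s2R_sf'(R_s)=1,
\end{equation}
with $R_0=R$. Carrying out the derivatives gives Eqs.~(39)--(42) of \cite{LS}. We use \eqref{macro} only as a definition.

\begin{theorem}\label{match}
Suppose also that $U$ is smooth near $R$, and that $\phi$ is smooth with $\phi^{(n)}$ integrable for all $n\ge1$. Put $M_2=\int_{-\infty}^{\ym}\phi'^2$. For $q\ge3$ put $M_q=0$ in the bulk and $M_q=(\phi'^{\,q})^{(q-3)}(0)$ at the edge. Then for $q\ge2$, as $\sigma\to0$,
\[
\lim_{N\to\infty}\frac{\kappa_q(\LN)}{\sqrt N}=\frac{\hat r\,\sigma^{2q-4}}{2\xi}\big(M_q+O(\sigma^2)\big),
\qquad\text{while}\qquad
\lim_{N\to\infty}\frac{\kappa_q^{\rm macro}[\phi\circ u]}{\sqrt N}=\frac{\hat r\,\sigma^{2q-4}}{2\xi}M_q .
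\]
\end{theorem}

Finally we describe the distribution of $\LN$. Let $\pM$ and $\pmn$ be the essential supremum and infimum of $\phi$. For $x\in[0,1]$ let $a(x)\in[0,R]$ solve $\lambda(a(x))=x$, and define
\begin{equation}\label{W}
W(x,r)=2\int_{a(x)}^{r}\frac{\lambda(t)-x}{t}\,dt,\qquad I(x)=W(x,\hat r).
\end{equation}

\begin{theorem}\label{ldp}
Let $U$ be as in Theorem~\ref{main}, and suppose that $|\phi(u)|\le C(1+|u|)^{-1-\eta}$ for some $\eta>0$.
\begin{enumerate}
\item[(a)] $\LN/\sqrt N$ satisfies a large deviation principle with speed $\sqrt N$ and rate function $\Psi(w)=\sup_\mu(-\mu w-\tilde\chi(\mu))$.
\item[(b)] $\LN/N$ satisfies a large deviation principle with speed $N^2$. Its rate function is
\begin{equation}\label{CG}
\Psi_{\rm CG}(\Lambda)=\min\Big\{\int_JI(x)\,dx\;:\;J\subset[0,1]\text{ an interval of length }\Lambda/\pM\Big\}
\end{equation}
for $0<\Lambda\le\pM$, and the same with $\pmn$ in place of $\pM$ for $\pmn\le\Lambda<0$. It vanishes at $0$ and is infinite outside $[\pmn,\pM]$.
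\item[(c)] If $\pM>0$, then $\Psi(w)\sim Aw^3$ as $w\to+\infty$ and $\Psi_{\rm CG}(\Lambda)\sim A\Lambda^3$ as $\Lambda\to0^+$. Here $A=1/(24\gamma^2\pM^3)$ in the bulk, and $A$ is four times this value at the edge.
\end{enumerate}
\end{theorem}

These statements were predicted in \cite{LS}, where $\Psi_{\rm CG}$ was computed for $U=r^2/2$ from an ansatz for the optimal density.

\subsection{Outline}

Theorem~\ref{main} is proved in Sections~\ref{sec:exact} and~\ref{sec:gen}. Section~\ref{sec:match} proves Theorem~\ref{match} and Section~\ref{sec:ldp} proves Theorem~\ref{ldp}. The appendix extends Theorem~\ref{main}, under a decay condition on $\phi$, to potentials such as $r^4$ whose density is not everywhere positive. Throughout, $C$ and $c$ are positive constants independent of $N$, $\ell$, $y$ and $v$.

\section{Exact formulae for the radii}\label{sec:exact}

We first recall Kostlan's factorization \cite{Kostlan}, see also \cite[Theorem 26]{HKPV}. Expand the Vandermonde determinant and its conjugate in \eqref{pdf} as sums over permutations. The angular integrals keep only the pairs of equal permutations. Hence, for every bounded $h$,
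\[
\Big\langle\prod_{i=1}^Nh(|z_i|)\Big\rangle=\prod_{\ell=0}^{N-1}\E\,h(r_\ell),\qquad
\text{where $r_\ell$ has density proportional to } r^{2\ell+1}e^{-2NU(r)} .
\]
Thus $\LN$ has the law of $\sum_\ell\phi(u_\ell)$, with independent variables $u_\ell=u(r_\ell)$.

Let $p_\ell(r)$ be the multiple of $r^{2\ell+1}e^{-2NU(r)}$ with $\int_0^{R'}p_\ell=1$. On $(0,R']$ it is the density of $r_\ell$ conditioned on $r_\ell\le R'$. Define $a=a_\ell\in(0,R)$ by $N\lambda(a)=\ell+\frac12$. The charge between the radii $a$ and $r$ is $\lambda(r)-\lambda(a)=\pi(r^2-a^2)\bar\rho(a,r)$, where $\bar\rho(a,r)$ is the mean of $\rho$ over that annulus. We obtain Gauss's law in the form
\begin{equation}\label{gauss}
\boxed{\;-\frac{p_\ell'(r)}{p_\ell(r)}=2N\,\frac{\lambda(r)-\lambda(a)}{r}=N\,k(a,r)\,(r-a),\qquad k(a,r)=2\pi\bar\rho(a,r)\Big(1+\frac ar\Big).\;}
\end{equation}
On $(0,R']$ the stiffness $k$ has three evident properties:
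\begin{equation}\label{k}
k\ge2\pi\rho_-,\qquad k\le4\pi\rho_+\ \text{ if }r\ge a,\qquad k\to4\pi\rho(\hat r)=\frac1{\xi^2\sigma^2}\ \text{ as }a,r\to\hat r .
\end{equation}

For $y$ such that $0<r(y)<R$, set $\ell(y)=\lfloor N\lambda(r(y))\rfloor$. Let $g_{N,y}$ be the density of $u_{\ell(y)}-y$ conditioned on $r_{\ell(y)}\le R'$.

\begin{lemma}\label{one}
{\rm(a)} $g_{N,y}(v)\le Ce^{-cv^2}$ for all $N$, $y$ and $v$.\\
{\rm(b)} For fixed $y<\ym$, $g_{N,y}$ converges in $L^1$ to the centered Gaussian density of variance $\sigma^2$.\\
{\rm(c)} The probabilities $\epsilon_\ell={\rm Prob}(r_\ell>R')$ satisfy $\sum_\ell\epsilon_\ell=O(\log N)$.
\end{lemma}

\begin{proof}
Integrate \eqref{gauss} from $a$ to $r$. The first two properties in \eqref{k} give
\[
\frac{p_\ell(r)}{p_\ell(a)}\le e^{-\pi\rho_-N(r-a)^2}\ \text{ on }(0,R'],\qquad
\frac{p_\ell(r)}{p_\ell(a)}\ge e^{-2\pi\rho_+N(r-a)^2}\ \text{ on }[a,R'] .
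\]
Since $R'-a>R'-R$, the lower bound and the normalization give $p_\ell(a)\le C\sqrt N$.

For $\ell=\ell(y)$ the charge between $a$ and $r(y)$ is at most $1/(2N)$, so $|a-r(y)|\,(a+r(y))\le C/N$. Hence the shift $\tau=u(a)-y$ is uniformly bounded, and it tends to $0$ for fixed $y$. On its support,
\[
g_{N,y}(v)=\frac{\xi}{\sqrt N}\,p_\ell\Big(a+\frac{\xi(v-\tau)}{\sqrt N}\Big),
\]
so (a) follows from the upper bound. For fixed $y$, the third property in \eqref{k} shows that $g_{N,y}(v)/g_{N,y}(\tau)\to e^{-v^2/2\sigma^2}$. This ratio is dominated by a Gaussian, so it converges in $L^1$. Normalizing gives (b).

By \eqref{drop}, the function $r^{2N}e^{-2NU(r)}$ attains its maximum over $[R,\infty)$ at $R$. With $j=N-1-\ell$ this gives $p_\ell(r)\le p_\ell(R)(R/r)^{2j+1}$ for $r\ge R$. Therefore
\begin{equation}\label{wall}
\epsilon_\ell\le\int_{R'}^\infty p_\ell\le C\sqrt N\,(R/R')^{2j}\qquad(j\ge1).
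\end{equation}
Together with $\epsilon_\ell\le1$ this proves (c).
\end{proof}

\section{The cumulants at large $N$}

\subsection{General formula}\label{sec:gen}

We first check that (C$_q$) does not depend on the width of the Gaussian. Let $\|\cdot\|$ be the norm of $L^q(-\infty,\ym)$, and put $D(v)=\|\phi(\cdot+v)-b\|$.

\begin{lemma}\label{growth}
Under {\rm(C$_q$)}, $D(v)\le C(1+v^2)$.
\end{lemma}

\begin{proof}
Condition (C$_q$) reads $\overline{D(v)^q}<\infty$, so $D$ is locally integrable. Translating a function bounded by $2B$ by a distance $d$ changes its norm by at most $2Bd^{1/q}$ (and not at all in the bulk). Applying this to $\phi(\cdot+h)-\phi$, we get for all $t,h,w$
\[
D(t+h)\le D(t)+\|\phi(\cdot+t+h)-\phi(\cdot+t)\|\le D(t)+D(w+h)+D(w)+2B|t-w|^{1/q}.
\]
Averaging over $w\in[0,1]$ gives $D(t+h)\le D(t)+C(1+|t|)$ for $|h|\le1$. Now iterate from a point where $D$ is finite.
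\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $F(X)$ stand for $\kappa_q(X)$, or for $\log\E e^{-\mu X}$ (then take $q=1$), or for $\log\E e^{-\mu(X-\E X)}$ (then take $q=2$). In each case $F$ is additive over independent variables. For $|X|\le B$ it has two further properties.
\begin{enumerate}
\item[(i)] $F$ is Lipschitz in the total variation distance, since it is a smooth function of finitely many expectations of bounded functions of $X$.
\item[(ii)] $|F(X)|\le C\,\E|X-b|^q$, with $b=0$ if $q=1$ and with any constant $b$ if $q\ge2$.
\end{enumerate}
For cumulants, (ii) follows from H\"older's inequality, because $\kappa_q(X)=\kappa_q(X-b)$ is a combination of products of moments of total degree $q$. For the two generating functions it follows from $|e^x-1|\le C|x|$ and $|e^x-1-x|\le Cx^2$ on bounded sets.

Let $F_\ell$ be the value of $F(\phi(u_\ell))$ under the conditioning $r_\ell\le R'$. By (i) and Lemma~\ref{one}(c), $F(\LN)=\sum_\ell F_\ell+O(\log N)$. Each value of $\lfloor N\lambda(r)\rfloor$ is taken on an annulus of charge $1/N$, so we have the exact identity
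\begin{equation}\label{int}
\frac1{\sqrt N}\sum_{\ell=0}^{N-1}F_\ell=\int_{0<r(y)<R}dy\;2\pi\xi\,r(y)\,\rho(r(y))\,F_{\ell(y)} .
\end{equation}
The domain of integration increases to $(-\infty,\ym)$. By (i) and Lemma~\ref{one}(b), the integrand converges to $(\gamma/\sigma)F(\phi(y+v))$. By (ii) and Lemma~\ref{one}(a), it is bounded by
\[
C\int dv\,e^{-cv^2}|\phi(y+v)-b(y)|^q .
\]
The integral of this bound over $y<\ym$ is $C\int e^{-cv^2}D(v)^qdv$, which is finite by Lemma~\ref{growth}. Dominated convergence completes the proof.
\end{proof}

\begin{remark}
For $\phi(u)=\mathbb I_{u<0}$, Eq.~\eqref{cum} gives ${\rm Var}\,\LN\sim\hat r\sqrt{N\rho(\hat r)}$ in the bulk and half of this at the edge, in agreement with \cite{LMS,ABE}.
\end{remark}

\begin{remark}
The bounds in Lemma~\ref{one}(a) and (c) do not use $\hat r\le R$. For $\hat r>R$ the domain in \eqref{int} escapes to $-\infty$. Hence $\kappa_q(\LN)=o(\sqrt N)$ in that case, if (C$_q$) holds with $\ym=0$ for some $\sigma$.
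\end{remark}

\subsection{Matching with smooth linear statistics}\label{sec:match}

\begin{proof}[Proof of Theorem~\ref{match}]
All derivatives of $\phi$ are bounded and vanish at infinity. We claim that, in $L^1(dy)$,
\begin{equation}\label{tree}
\kappa_q\big(\phi(y+v)\big)=\sigma^{2q-2}\,\partial_y^{\,q-2}\big[\phi'(y)^q\big]+O(\sigma^{2q}).
\end{equation}
The case $q=2$ shows that (C$_2$) holds. Integrating \eqref{tree} in \eqref{cum} then gives the first limit. It also explains why only the edge contributes for $q\ge3$: the leading term is a total derivative.

To prove \eqref{tree}, write $v=\sigma Z$ with $Z$ standard Gaussian. The cumulant is a polynomial in the bounded moments $\E\,\phi(y+\sigma Z)^n$. Each $\sigma$-derivative of positive order of these moments is bounded in $L^1\cap L^\infty(dy)$, uniformly in $\sigma$. So Taylor's formula in $\sigma$ holds with a remainder in $L^1$, and it remains to identify the coefficients.

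We use Mayer's expansion. For $S\subset\{1,\dots,q\}$, as power series in $\sigma^2$,
\[
\overline{\prod_{i\in S}\phi(y_i+v)}=e^{\frac{\sigma^2}2(\sum_{i\in S}\partial_i)^2}\prod_{i\in S}\phi(y_i)
=\prod_{i<j\in S}\big[1+(e^{\sigma^2\partial_i\partial_j}-1)\big]\prod_{i\in S}e^{\frac{\sigma^2}2\partial_i^2}\phi(y_i).
\]
Expanding the brackets gives a sum over graphs on $S$, with weights that factorize over connected components. By the moment--cumulant relation, the joint cumulant is the sum over connected graphs. Each edge costs a factor $\sigma^2$, so the leading term comes from the trees on $\{1,\dots,q\}$. Cayley's formula \cite[Chapter 5]{Stanley} states that
\[
\sum_{\text{trees }T}\ \prod_{\{i,j\}\in T}\partial_i\partial_j=\partial_1\cdots\partial_q\,(\partial_1+\dots+\partial_q)^{q-2}.
\]
Applying this to $\prod_i\phi(y_i)$ and setting all $y_i=y$ gives \eqref{tree}.

We now put $f=\phi\circ u$ in \eqref{macro}. For $q=2$ the second limit follows from the change of variable $r=r(y)$. For $q\ge3$ we use Lagrange inversion \cite[Chapter 5]{Stanley}: if $x_s=1-s\psi(x_s)$, then $(-\partial_s)^nH(x_s)|_{s=0}=(\psi^nH')^{(n-1)}(1)$ for $n\ge1$. In the variable $x=\lambda(r)$ we have $\psi=rf'/2$ and $dH/dx=f'^2/(4\pi\rho)$. Therefore
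\[
\kappa_q^{\rm macro}[f]=(2N)^{2-q}\Big(\frac1{2\pi r\rho}\,\partial_r\Big)^{q-3}\,\frac{r^{q-2}f'(r)^q}{4\pi\rho(r)}\,\Big|_{r=R}.
\]
Each derivative of $f$ brings a factor $\sqrt N/\xi$, so this equals
\[
\sqrt N\,\frac R{2\xi}\,\big(4\pi\rho(R)\xi^2\big)^{2-q}\,(\phi'^{\,q})^{(q-3)}(u(R))+O(1).
\]
At the edge $u(R)=0$ and $4\pi\rho(R)\xi^2=\sigma^{-2}$. In the bulk $u(R)\to+\infty$. This gives the second limit.
\end{proof}

\section{Large deviations of the linear statistics}\label{sec:ldp}

We use the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} in the following form. Suppose that $\alpha_N\to\infty$ and that $\alpha_N^{-1}\log\E e^{\alpha_NsY_N}$ converges, for all real $s$, to a finite differentiable function $G(s)$. Then $Y_N$ satisfies a large deviation principle with speed $\alpha_N$ and rate function $G^*(w)=\sup_s(sw-G(s))$.

Part (a) of Theorem~\ref{ldp} follows at once from \eqref{cgf}. Indeed $\tilde\chi$ is differentiable, because the $\mu$-derivative of its integrand is bounded by $e^{2|\mu|B}\,\overline{|\phi(y+v)|}$.

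Parts (b) and (c) come from one mechanism: a radius either stays where it is, or pays a price to reach the maximum of $\phi$. This is the two-region argument that \cite{LS} uses for the tail of $\Psi$. For counting statistics, related computations with independent radii appear in \cite{Shirai,Lacroix}.

\begin{lemma}\label{jump}
Let $\phi$ be bounded and vanish at infinity. Let $Y_m$ have a density $h_m$ such that $m^{-1}\log h_m(u)\to-K\in(-\infty,0)$ as $m\to\infty$, uniformly for $|u|\le m^{1/4}$. Then
\[
m^{-1}\log\E e^{m\phi(Y_m)}\to(\pM-K)_+ .
\]
\end{lemma}

\begin{proof}
The event $|Y_m|>m^{1/4}$ has probability tending to one, and $\phi(Y_m)=o(1)$ on it. It contributes $e^{o(m)}$. Its complement contributes $e^{-mK+o(m)}\int_{|u|\le m^{1/4}}e^{m\phi(u)}du=e^{m(\pM-K)+o(m)}$.
\end{proof}

\subsection{The Coulomb gas regime}

We prove part (b). The function $I$ in \eqref{W} is continuous on $[0,1]$, and
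\begin{equation}\label{Ipp}
I'(x)=2\log\frac{a(x)}{\hat r},\qquad I''(x)=\frac1{\pi a(x)^2\rho(a(x))} .
\end{equation}
So $I$ is strictly convex, with minimum $0$ at $\hat x=\lambda(\hat r)$.

Fix $x\in(0,1)$ with $x\ne\hat x$, and let $\ell=\lfloor Nx\rfloor$. By \eqref{gauss}, the density of $r_\ell$ is
\[
(1-\epsilon_\ell)\,p_\ell(a_\ell)\,\exp\Big[-NW\Big(\frac{\ell+1/2}{N},r\Big)\Big].
\]
Here $1/R'\le p_\ell(a_\ell)\le C\sqrt N$, and $\epsilon_\ell\to0$ by \eqref{wall}. Thus Lemma~\ref{jump} applies to $Y=u_\ell$ and the function $s\phi$, with $m=N$ and $K=I(x)$. By bounded convergence, for $s\ge0$,
\[
\frac1{N^2}\log\langle e^{Ns\LN}\rangle=\int_0^1\frac{dx}N\log\E\,e^{Ns\phi(u_{\lfloor Nx\rfloor})}\;\longrightarrow\;G(s)=\int_0^1\big(s\pM-I(x)\big)_+\,dx .
\]
For $s\le0$ the same holds with $\pmn$ in place of $\pM$.

Since $I$ takes each value at most twice, $G$ is $C^1$. For $s\ge0$ we have $G'(s)=\pM|J_s|$, where $J_s$ is the interval $\{I\le s\pM\}$, and similarly for $s\le0$. The range of $G'$ is $[\pmn,\pM]$, so $G^*$ is infinite outside it. If $\Lambda=G'(s)$, then $G^*(\Lambda)=s\Lambda-G(s)=\int_{J_s}I$. A sublevel set of $I$ minimizes $\int_JI$ among sets of the same length, so this is \eqref{CG}.

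\begin{remark}
For $U=r^2/2$ one has $I(x)=\hat r^2-x+x\log(x/\hat r^2)$. The optimal interval is $[r_1^2,r_2^2]$, where $r_1<r<r_2$ is the hole found in \cite[Appendix D]{LS}. The three phases there correspond to this interval touching $0$, touching $1$, or satisfying $I(r_1^2)=I(r_2^2)$.
\end{remark}

\subsection{Cubic matching of the two regimes}

We prove part (c). By \eqref{Ipp}, $I(x)\sim(x-\hat x)^2/(2\gamma^2)$ near $\hat x$. A short optimal interval is asymptotically centered at $\hat x$ in the bulk, and it ends at $\hat x=1$ at the edge. Integrating over it gives $\Psi_{\rm CG}(\Lambda)\sim A\Lambda^3$.

For $\Psi$, set $\mu=-m$ and $y=\sigma\sqrt m\,z$ in \eqref{cgf}:
\[
\frac{\tilde\chi(-m)}{m^{3/2}}=\gamma\int_{-\infty}^{\ym}dz\;\frac1m\log\overline{e^{m\phi(\sigma\sqrt m\,z+v)}} .
\]
By Lemma~\ref{jump} the integrand tends to $(\pM-z^2/2)_+$ for $z\ne0$. To dominate it, let $\omega(z)=\sup_{|u|\ge\sigma|z|/2}|\phi(u)|$, which is integrable. The event $|v|>|y|/2$ has probability at most $e^{-mz^2/8}$. For $m\ge1$ the modulus of the integrand is therefore at most
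\[
\frac1m\log\overline{e^{m|\phi(y+v)|}}\le\frac1m\log\big(e^{m\omega(z)}+e^{m(B-z^2/8)}\big)\le\omega(z)+\log\big(1+e^{B-z^2/8}\big).
\]
Hence $\tilde\chi(-m)\sim\theta m^{3/2}$, where $\theta=\frac{4\sqrt2}3\gamma\pM^{3/2}$ in the bulk and $\theta$ is half of this at the edge.

For large $w$, convexity gives $\Psi(w)=\sup_{m\ge0}(mw-\tilde\chi(-m))$. For each $\varepsilon>0$ we have $|\tilde\chi(-m)-\theta m^{3/2}|\le\varepsilon m^{3/2}+C_\varepsilon$. It follows that $\Psi(w)\sim4w^3/(27\theta^2)=Aw^3$. This completes the proof of Theorem~\ref{ldp}. The negative tails follow by changing $\phi$ to $-\phi$.

\section{Conclusion}

For a disk droplet with positive density and bounded $\phi$ satisfying (C$_q$), the cumulant formula of \cite{LS} follows from two exact identities, Gauss's law \eqref{gauss} and the integral representation \eqref{int}. For decaying $\phi$ the first identity also gives the large deviations at speed $N^2$, without solving an electrostatic variational problem. We have not treated the corrections to the leading order, nor the conditioned density profiles described in \cite{LS}. The method relies on the independence of the radii, so it is limited to $\beta=2$ and to radial potentials.

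\appendix
\section{Densities that are not everywhere positive}

Here we assume only that $U$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, that $\lambda$ increases strictly from $\lambda(0^+)=0$ to $\lambda(R)=1$, and that $\rho(\hat r)>0$ and $\rho(R)>0$. We keep the growth condition on $U$ and the last inequality in \eqref{drop}. This includes every positive power of $r$. We show that Theorem~\ref{main} remains true if, in addition to (C$_q$),
\begin{equation}\label{decay}
\phi(u)=\phi_\pm+o(|u|^{-1/q})\qquad\text{as }u\to\pm\infty,
\end{equation}
for some constants $\phi_\pm$, taken to be zero if $q=1$.

Choose $R'>R$ such that $\lambda$ is strictly increasing up to $R'$. Choose $\delta>0$ such that $V=[\hat r-3\delta,\hat r+3\delta]$ lies in $(0,R')$ and $\rho>0$ on $V$. The first equality in \eqref{gauss} gives $|p_\ell'/p_\ell|\le CN$ on $[R,R']$, hence $p_\ell(R)\le CN$. So Lemma~\ref{one}(c) holds with the same proof, and we may again condition on $r_\ell\le R'$.

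The same equality shows that $p_\ell$ is unimodal on $(0,R']$, so that $p_\ell(r)\le1/|r-a_\ell|$. It also shows, by compactness, that $|p_\ell'/p_\ell|\ge cN$ wherever $|r-a_\ell|\ge\delta/2$. Thus $p_\ell(r)\le Ce^{-cN}$ for $|r-a_\ell|\ge\delta$. Up to an exponentially small probability, $r_\ell$ therefore lies within $\delta$ of $a_\ell$.

If $|a_\ell-\hat r|\ge2\delta$, then $r_\ell$ stays on one side of $\hat r$, at distance at least $\delta$. Property (ii) with $b=\phi_\pm$, together with \eqref{decay}, gives $F_\ell=o(N^{-1/2})$ uniformly in $\ell$. These terms sum to $o(\sqrt N)$. Each of the other radii can be conditioned to lie in $V$, at an exponentially small cost by (i). For them the proofs of Lemma~\ref{one}(a), (b) and of Theorem~\ref{main} apply with $V$ in place of $(0,R']$.

\end{document}
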